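# Fully Observed Bayesian Networks Can Hide Their Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

For Bayesian networks with two parents per variable, a constant fraction of the best log-likelihood gain over the uniform distribution can be attained in polynomial time. We show that this weak learnability cannot be boosted, assuming indistinguishability obfuscation and the hardness of learning with errors at a quasi-polynomial modulus. For every $\delta>0$ we construct two families of fully observed networks on $N$ binary variables, with table entries in $\{0,\frac12,1\}$, whose entropies differ by at least $N^{1-\delta}$ bits and whose samples are computationally indistinguishable. We also show that no polynomial time algorithm estimates the density of such networks to Kullback-Leibler error $N^{1-\delta}$, even if it may return any efficiently computable function and leave it unnormalized. Both results follow from a general theorem, proved under the same assumptions. Every efficient sampler can be compiled into a fully observed network whose additional variables reveal nothing about the sampler to an efficient observer, not even how many random bits it uses.

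## 1 Introduction

Boosting turns a procedure that does slightly better than a trivial model into one that does well [20]. Rosset and Segal [18] carried this idea over to density estimation. Starting from the uniform distribution, their algorithm repeatedly re-weights the sample, fits a simple Bayesian network to it, and mixes that network into the current model. They proved a "strength of weak learnability" theorem for the training loss, and observed that the mixture predicts new data better than a single network. In classification, the corresponding theorem also covers new data. Is the same true here? If the data come from a network of bounded in-degree, can some efficient combination of weak models bring the test loss close to its minimum, the entropy?

There are reasons to hope so. The entropy of a network of in-degree two is determined by its marginals on triples of variables, and polynomially many samples suffice to learn the distribution [4]. Efficient algorithms exist for a known graph [8], for trees [7], and for a known chordal skeleton [4]. When the degree is bounded and the conditional probabilities are bounded away from zero, an unnormalized density can be learned efficiently without knowing the graph [1].

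The known negative results leave the question open. Finding a best or smallest network is NP-hard [3, 5, 6], but this restricts the form of the answer, and an ensemble need not have that form. The cryptographic lower bounds of Kearns et al. [12] allow any efficient representation, but they concern samplers whose internal wires are not observed. Risteski and Vuong [17] show that learning to *sample* from an Ising model can be hard. In their examples the parameters, and hence the unnormalized density, are available to the learner.

In this paper we answer the question negatively, under two cryptographic assumptions: indistinguishability obfuscation, and learning with errors (LWE) at a quasi-polynomial modulus. Even the *value* of the optimal loss cannot be estimated efficiently to within $N^{1-\delta}$ bits, although it always lies between $0$ and $N$ (Theorem 3). Nor can the density be estimated to that accuracy, with or without its normalizing constant (Theorem 4). The hard distributions are exactly Bayesian networks, with no hidden variables, in-degree two and total degree three. Their tables contain zeros.

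The difficulty is that a fully observed network displays every intermediate value it computes, and all relations among a few of its variables can be learned. Any secret must therefore be kept in the *order* of the variables. Section 2 shows how an order can hold a lattice trapdoor. Section 3 uses this to let a network evaluate any circuit as a black box. Section 4 hides which of the network's bits are random, and so embeds an arbitrary sampler in a fully observed network. Section 5 draws the consequences for boosting.

We borrow several cryptographic ideas. These are encryption with a decodable mode and a lossy mode [15, 16], the masking of a short secret by a larger random vector [13], hash-and-sign signatures with a gadget trapdoor [9, 14], and the hidden triggers of Sahai and Waters [19]. In particular, Lemma 2 adapts an argument of [19].

## 2 Encrypting a bit before it is chosen

Logarithms are to base 2. A distribution on $\{0,1\}^N$ is a *circuit network with $k$ coins* if its coordinates can be ordered so that $k$ of them are fresh fair bits and each of the others is a function of at most two earlier coordinates. It is then a Bayesian network of in-degree at most two. It is uniform on $2^k$ points, so its entropy is $k$. A sample lists the coordinates in a fixed layout, which need not be the generating order.

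The *trace* of a circuit on an input is the list of the values of all its gates, which have fan-in at most two. Once the input has been generated, a network can generate the trace without using coins. We pad circuits so that their sizes depend only on the stated parameters.

Let $\lambda$ be a security parameter. "Efficient" means randomized polynomial time. "Indistinguishable" means that every polynomial size circuit has distinguishing advantage $\lambda^{-\omega(1)}$. Set
$$\kappa=\lceil\log^2\lambda\rceil,\quad L=2^\kappa,\quad q=L^2,\quad n=2\lambda,\quad \ell=n\log q,\quad m=\ell+2\lambda,$$
and write $[L]=\{0,\dots,L-1\}$. Note that $L$ exceeds every polynomial in $\lambda$ for large $\lambda$. Our assumptions are the following.

**(A1) Indistinguishability obfuscation** [2]. There is an efficient algorithm $\mathcal O$ that maps each circuit to an equivalent one, such that $\mathcal O(\Pi)$ and $\mathcal O(\Pi')$ are indistinguishable whenever $\Pi$ and $\Pi'$ are equivalent circuits of the same polynomial size.

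**(A2) LWE** [16]. There is an efficiently samplable distribution $\chi$ on the integers in $[-\lambda,\lambda]$ with the following property. Let $A'$ be uniform over $\mathbb Z_q$, with $\lambda$ rows and polynomially many columns. Let $y$ be uniform, and let $e$ have independent entries from $\chi$. Then $(A',\,y^\top A'+e^\top)$ is indistinguishable from uniform.

Jain, Lin and Sahai [11] derive (A1) from the subexponential hardness of four well-studied problems. We use three standard facts.

First, (A2) gives one-way functions, and hence pseudorandom generators [10] and puncturable pseudorandom functions (see [19]). A key for the latter can be *punctured* at a set of polynomially many points chosen independently of the key. The punctured key computes the function everywhere else. Given the punctured key, the values on the set are indistinguishable from uniform.

Second, by the leftover hash lemma [10], a universal hash function from $i$ uniform bits to $j$ bits has output within total variation $2^{(j-i)/2}$ of uniform, jointly with the function. In particular, if $A\in\mathbb Z_q^{n\times m}$ and $w\in\{0,1\}^m$ are uniform, then $(A,Aw)$ is within $2^{-\lambda}$ of uniform.

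Third, call a random matrix *planted* if it has the form $\bar A=\binom{A'}{YA'+E}$, where $A'$ and $Y\in\mathbb Z_q^{\lambda\times\lambda}$ are uniform and $E$ has independent entries from $\chi$. Applying (A2) row by row shows that $\bar A$ is indistinguishable from uniform. The matrix $T=[-Y\mid I]$ maps uniform vectors to uniform vectors, and $T\bar A=E$. So for every integer vector $x$,
$$\|T\bar Ax\|_\infty\le\lambda\|x\|_1, \tag{1}$$
where a residue modulo $q$ is measured by its distance to $0$.

Now think of $\tau=Az-sc$ as an encryption of a bit $s$ with randomness $z$. If $c=Aw$, then $\tau=Ap$ for $p=z-sw$. One can therefore choose $p$, compute $\tau$, and decide on $s$ afterwards. The next lemma shows that a network can do this while displaying only quantities defined without reference to $w$.

**Lemma 1** *For $A\in\mathbb Z_q^{n\times m}$, $c\in\mathbb Z_q^n$, $z\in\mathbb Z_q^m$ and $s\in\{0,1\}$ there is a string $\mathrm{Tr}_{A,c}(z,s)$, computable from $(A,c,z,s)$ in polynomial time, whose length depends only on $\lambda$. It contains $z$, $s$ and $\tau=Az-sc$. Its bits can be generated in the following orders, where every "derived" bit is a fixed function of at most two earlier bits.*

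1. *For every $c$: first $z$ and $s$, then derived bits.*
2. *If $c=Aw$ with $w\in\{0,1\}^m$: first the bits of $p=z-sw$, then derived bits that include $\tau$, then $s$, then the remaining bits, all derived.*

*The orders and functions can be found efficiently, given $w$ in the second case.*

*Proof:* Write $A_{ij}=\sum_{0\le r<2\kappa}2^rA_{ijr}$ in binary. Order the pairs $(r,j)$ lexicographically, and put
$$\Lambda_{irj}(z)=\sum_{(r',j')\le(r,j)}2^{r'}A_{ij'r'}\,z_{j'}.$$
Call the following elements of $\mathbb Z_q$ *words*:

- $0$, $s$, and the entries $\tau_i$;
- $2^rz_j$ and $2^r(z_j-s)$, for all $r,j$;
- $\Lambda_{irj}(z)-\big((c_i\bmod 2^r)+2^r\gamma\big)s$, for all $i,r,j$ and $0\le\gamma<2m$.

The string $\mathrm{Tr}$ consists of the bits of all words, the trace of a fixed circuit computing all words from $(z,s)$, and the trace of an addition circuit modulo $q$ on every ordered pair of words. Order 1 is immediate.

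For order 2, observe that if a word is identically the sum of two words already generated, we can generate it by running their adder and copying the output. Each $p_j=z_j-w_js$ is a word. So is each $2^rp_j$, and these are obtained by doubling.

The integer $\Lambda_{irj}(w)$ lies in $[0,2^{r+1}m)$. It is congruent to $c_i$ modulo $2^r$, because the full sum is congruent to $c_i$ modulo $q$ and all omitted terms are multiples of $2^r$. Hence
$$\Lambda_{irj}(p)=\Lambda_{irj}(z)-\Lambda_{irj}(w)\,s$$
is a word. For fixed $i$, each of these words is its predecessor (initially $0$) plus either $0$ or $2^rp_j$. The last one equals $(Ap)_i=\tau_i$. This generates $\tau$ from $p$ alone.

Next take $s$ and generate $z_j=p_j+w_js$. Run the fixed circuit, copy the remaining words from its outputs, and run the remaining adders. $\square$

In order 2 we always draw $p$ uniformly from $[L]^m$, which costs $m\kappa$ coins. For either fixed value of $s$, the vector $z=p+sw$ is then within total variation $m/L$ of uniform on $[L]^m$.

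## 3 Hiding a computation

Let $f:\{0,1\}^a\to\{0,1\}^b$ be a circuit of polynomial size. We want a network to compute $f(v)$ in full view without revealing anything else about $f$. Obfuscating $f$ is not enough, since an observer could recover the obfuscated circuit and run it on other inputs. Our circuit releases $f(v)$ only when it is shown a short solution of a fresh linear equation. The network finds that solution by Lemma 1.

Let $G\in\mathbb Z_q^{n\times\ell}$ be the matrix of powers of two for which $s\mapsto Gs$ is the bijection $\{0,1\}^\ell\to\mathbb Z_q^n$ given by binary notation. Given $A$, and a matrix $C$ with columns $c_1,\dots,c_\ell$, define for $\sigma=(z_1,\dots,z_\ell,s)$
$$\Psi(\sigma)=\sum_i(Az_i-s_ic_i)+Gs=A\sum_iz_i+(G-C)s.$$
Call $\sigma$ *short* if every $z_i$ lies in $\{0,\dots,L\}^m$ and $s\in\{0,1\}^\ell$.

The circuit takes an argument $u=(v,\nu)$, where $\nu\in\{0,1\}^\lambda$ is a nonce. It also takes a string $\rho=(\alpha,\beta)\in\{0,1\}^{\ell'+\lambda}\times\{0,1\}^{\ell'}$, where $\ell'=\ell+b$. From these it derives a *payload* $\pi=(t,o)\in\mathbb Z_q^n\times\{0,1\}^b$, which we view as $\ell'$ bits. Take independent puncturable pseudorandom functions
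$$\Phi_0(u,\rho)\in\{0,1\}^\lambda,\qquad \Phi_1(u,\pi)\in\{0,1\}^{\ell'+\lambda},\qquad \Phi_2(u,\alpha)\in\{0,1\}^{\ell'}.$$
To each of $\Phi_0$ and $\Phi_1$ add an independent, uniformly random $\mathbb F_2$-linear function of its second argument. They remain puncturable, and for fixed $u$ they become universal hash functions. With a pseudorandom generator $\mathrm{prg}:\{0,1\}^\lambda\to\mathbb Z_q^n$ and a vector $t_0\in\mathbb Z_q^n$, put
$$\mathrm{Default}(u,\rho)=\big(t_0+\mathrm{prg}(\Phi_0(u,\rho)),\ f(v)\big),$$
$$\mathrm{Explain}(u,\pi)=\big(\alpha,\ \pi\oplus\Phi_2(u,\alpha)\big),\quad\text{where }\alpha=\Phi_1(u,\pi).$$
We call $\mathrm{Explain}(u,\pi)$ the *trigger* for $u$ with payload $\pi$. To test whether $(\alpha,\beta)$ is a trigger, compute $\pi=\beta\oplus\Phi_2(u,\alpha)$ and check that $\Phi_1(u,\pi)=\alpha$. The construction is given in Fig. 1.

---

1. Setup, performed once:

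   (a) Draw $A\in\mathbb Z_q^{n\times m}$, $W\in\{0,1\}^{m\times\ell}$ and $t_0$ uniformly, and draw $\Phi_0,\Phi_1,\Phi_2$. Set $C=AW$, and let $w_i$ be the columns of $W$.

   (b) Define $\Pi(u,\rho,\sigma)$ as follows. Let $(t,o)$ be the payload of $\rho$ if $\rho$ is a trigger for $u$, and $\mathrm{Default}(u,\rho)$ otherwise. Return $(t,o)$ if $\sigma$ is short and $\Psi(\sigma)=t$. Otherwise return $(t,0)$.

   (c) Pad $\Pi$ to a common size bound for the variants used in the proofs below, and set $\hat\Pi=\mathcal O(\Pi)$.

2. The network, once $v$ has been generated:

   (a) Toss $\nu$ and $\rho$. Generate the trace of $\hat\Pi(u,\rho,0)$, which gives $t$.

   (b) For $i\le\ell$, toss $p_i\in[L]^m$ and generate $\mathrm{Tr}_{A,c_i}$ in order 2, stopping before $s_i$. This gives $\tau_i=Ap_i$.

   (c) Generate the trace of a fixed circuit that solves $Gs=t-\sum_i\tau_i$ for $s\in\{0,1\}^\ell$.

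   (d) Complete each $\mathrm{Tr}_{A,c_i}(z_i,s_i)$, where $z_i=p_i+s_iw_i$. This gives $\sigma$.

   (e) Generate the trace of $\hat\Pi(u,\rho,\sigma)$. The second component of its result is the output.

---

Figure 1: A hidden gate for the function $f$

Let $X$ be the string of all variables generated in step 2. By Lemma 1, $X$ is an efficiently computable function of $(\hat\Pi,A,C)$ and the *record* $(u,\rho,\sigma)$. This function does not involve $W$. We first show that the random string in a record can be replaced by a trigger.

**Lemma 2** *Assume (A1) and (A2), and fix $u^*$ before the setup. Let $\rho_0$ be uniform, $\pi^*=\mathrm{Default}(u^*,\rho_0)$ and $\rho_1=\mathrm{Explain}(u^*,\pi^*)$. Then $(\hat\Pi,\pi^*,\rho_0)$ and $(\hat\Pi,\pi^*,\rho_1)$ are indistinguishable. This holds even given $f,A,W,t_0$ and access to $\Phi_0,\Phi_1,\Phi_2$ at all arguments with $u\ne u^*$.*

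*Proof:* Write $\rho_j=(\alpha_j,\beta_j)$. With probability at least $1-2^{-\lambda}$, the uniform string $\alpha_0$ is outside the range of $\Phi_1(u^*,\cdot)$. Since $\pi^*$ is independent of $\Phi_1$, universality shows that with probability at least $1-2^{-\lambda}$ no $\pi\neq\pi^*$ has $\Phi_1(u^*,\pi)=\alpha_1$. On these two events, $\rho_1$ is the only trigger for $u^*$ whose first part lies in $\{\alpha_0,\alpha_1\}$. It is always the only one with payload $\pi^*$.

So $\Pi$ is equivalent to the circuit $\Pi^*$ that, when $u=u^*$, chooses the payload by the first applicable rule:

1. If $\rho\in\{\rho_0,\rho_1\}$, use $\pi^*$.
2. If $\alpha\in\{\alpha_0,\alpha_1\}$, use the default.
3. If $\beta\oplus\Phi_2(u^*,\alpha)=\pi^*$, use the default.
4. Otherwise proceed as in $\Pi$.

This circuit never evaluates $\Phi_0$ at $(u^*,\rho_0)$ or $(u^*,\rho_1)$, $\Phi_1$ at $(u^*,\pi^*)$, or $\Phi_2$ at $(u^*,\alpha_0)$ or $(u^*,\alpha_1)$. We give it keys punctured at these points, and store all sets in sorted order. By (A1) we may obfuscate $\Pi^*$ in place of $\Pi$. The punctured keys also answer all queries with $u\ne u^*$.

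Now replace $\Phi_2(u^*,\alpha_1)$, then $\Phi_1(u^*,\pi^*)$, and then $\Phi_0(u^*,\rho_0)$ by independent uniform strings. At each step the punctured set is independent of the key in question, so the change is indistinguishable. For the third step this holds because the first two have made $\rho_1$ uniform.

In the resulting experiment $\rho_0$, $\rho_1$ and $\pi^*$ are independent, and the first two are uniform. Everything else depends on $\rho_0,\rho_1$ only through the unordered pair. Revealing $\rho_0$ and revealing $\rho_1$ therefore give the same distribution. $\square$

**Theorem 1** *Assume (A1) and (A2), and fix polynomials $a,b$ and a polynomial bound on the size of $f$.*

1. *Fig. 1 extends a circuit network containing $v$ to a larger circuit network. The numbers of added variables and coins do not depend on $f$ or on the outcome of the setup. The output is $f(v)$ with probability at least $1-2^{-\lambda}$.*
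2. *There is an efficient simulator with the following property. Fix $f$ and polynomially many inputs $v_1,\dots,v_Q$ before the setup, and generate $X_1,\dots,X_Q$ from them with one setup and independent coins. Then $(X_1,\dots,X_Q)$ is indistinguishable from the output of the simulator, which is given only the pairs $(v_j,f(v_j))$.*

*Proof:* The only coins are $\nu$, $\rho$ and the $p_i$. The string $\sigma$ is short, and $\Psi(\sigma)=\sum_i\tau_i+Gs=t$. So the output is $f(v)$ unless $\rho$ is a trigger, which has probability $2^{-\ell'-\lambda}$. This proves part 1.

For part 2 it suffices to simulate $(\hat\Pi,A,C)$ and the $Q$ records. Except with negligible probability, the $u_j$ are distinct and no $\rho_j$ is a trigger. So we may suppose that record $j$ is formed by setting $(t_j,f(v_j))=\mathrm{Default}(u_j,\rho_j)$ and computing $\sigma_j$ from $t_j$ by steps 2(b)–(d). We make five indistinguishable changes.

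*(i) Use triggers.* One record at a time, replace $\rho_j$ by $\mathrm{Explain}(u_j,(t_j,f(v_j)))$, keeping $t_j$ and $\sigma_j$. Lemma 2 applies, since $\sigma_j$ can be computed from $t_j$ and $W$, and the other records use the $\Phi$'s only at $u\ne u_j$.

*(ii) Make the targets uniform.* The original $\rho_j$ now enters only through the seed $\Phi_0(u_j,\rho_j)$. Given the setup and the $u_j$, the seeds are independent. By the leftover hash lemma they are within $Q2^{-\ell'}$ of uniform, jointly with the setup. By the security of $\mathrm{prg}$, we may then take the $t_j$ to be independent and uniform.

*(iii) Choose the solutions first.* When $t$ is uniform, the vector $s$ of step 2(c) is uniform and independent of the $p_i$. So $\sigma$ is within $\ell m/L$ of uniform on $[L]^{m\ell}\times\{0,1\}^\ell$, and $t=\Psi(\sigma)$ always. We may therefore draw each $\sigma_j$ uniformly from this set and define $t_j=\Psi(\sigma_j)$.

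*(iv) Plant the matrix.* Now $W$ is used only to form $C$. By the leftover hash lemma we may take $[A\mid G-C]$ to be uniform. By (A2) we may then take it to be planted, with associated matrix $T$.

*(v) Erase $f$.* By (1), every short $\sigma$ has $\|T\Psi(\sigma)\|_\infty\le2\lambda\ell mL$. For each $\xi\in\{0,1\}^\lambda$, the vector $T(t_0+\mathrm{prg}(\xi))$ is uniform on $\mathbb Z_q^\lambda$. For large $\lambda$, it meets this bound with probability at most
$$\left(\frac{4\lambda\ell mL+1}{q}\right)^{\lambda}\le4^{-\lambda}.$$
By a union bound over $\xi$, with probability at least $1-2^{-\lambda}$ no default target has a short solution. Then $\Pi$ never releases the second component of a default payload. Replacing $f$ by the zero function inside $\Pi$ gives an equivalent circuit, and by (A1) we may obfuscate that circuit instead.

The final experiment uses $f$ only through the values $f(v_j)$ in the triggers. It is the required simulator. $\square$

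Since distinguishers are non-uniform, part 2 also holds when $f$ and the $v_j$ are random and come with side information, provided that all of these are independent of the gate's setup and coins.

## 4 Hiding randomness

There are now two ways to generate a bit $s$ together with its encryption $\tau$. A network can toss $s$, encrypt it, and let a hidden gate decrypt $\tau$. Or it can generate $\tau$ first and let a hidden gate choose $s$ pseudorandomly. In both cases an observer sees $\tau$ computed from $s$ and $s$ computed from $\tau$, but the first network uses one more coin. This gives our general theorem. We write $U_k$ for a uniform $k$-bit string.

**Theorem 2** *Assume (A1) and (A2). For every polynomial $S=S(\lambda)$ there are polynomially bounded $N_0$ and $K$, an efficient compiler and an efficient simulator with the following properties. Let $0\le k\le S$, and let $g:\{0,1\}^k\to\{0,1\}^S$ be a circuit of size at most $S$.*

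1. *Given $g$, the compiler always outputs a circuit network $P_g$ on $N_0$ variables with exactly $K+k$ coins.*
2. *Except with negligible probability over the compiler, the first $S$ variables of $P_g$ are within total variation $2^{-\lambda}$ of $g(U_k)$.*
3. *For every polynomial $Q$, a list of $Q$ independent samples from the random network $P_g$ is indistinguishable from the output of the simulator on $Q$ independent samples of $g(U_k)$. The simulator is given neither $g$ nor $k$.*

*Proof:* The compiler draws independent pairs $(A_i,c_i)\in\mathbb Z_q^{n\times m}\times\mathbb Z_q^n$ for $1\le i\le S$. For $i\le k$, the matrix $A_i$ is planted, with associated matrix $T_i$, and $c_i$ is uniform. For $i>k$, the matrix $A_i$ is uniform and $c_i=A_iw_i$ for a uniform $w_i\in\{0,1\}^m$.

For $i\le k$, let $\mathrm{Dec}_i(\tau)$ be $1$ if $\|T_i\tau\|_\infty>\lambda mL$, and $0$ otherwise. Except with negligible probability, $\|T_ic_i\|_\infty>2\lambda mL$ for all $i\le k$. On that event, (1) and the triangle inequality give
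$$\mathrm{Dec}_i(A_iz-sc_i)=s\qquad\text{for all }z\in[L]^m,\ s\in\{0,1\}. \tag{2}$$

The compiler also draws a pseudorandom function $\Phi:\{0,1\}^\lambda\to\{0,1\}^S$. It defines $f(\mu,\tau_1,\dots,\tau_S)=(x,s')$ by setting $\omega=\Phi(\mu)$ and
$$s'_i=\begin{cases}\mathrm{Dec}_i(\tau_i),&i\le k,\\ \omega_i,&i>k,\end{cases}\qquad x=g(s'_1\oplus\omega_1,\dots,s'_k\oplus\omega_k).$$
The size of $f$ is bounded by a polynomial that depends only on $S$. The network $P_g$ is generated as follows.

1. Toss $\mu\in\{0,1\}^\lambda$.
2. For $i\le k$, toss $z_i\in[L]^m$ and a bit $s_i$, and generate $\mathrm{Tr}_{A_i,c_i}(z_i,s_i)$ in order 1.
3. For $i>k$, toss $p_i\in[L]^m$ and generate $\mathrm{Tr}_{A_i,c_i}$ in order 2, stopping before $s_i$.
4. Apply a hidden gate for $f$ to $(\mu,\tau_1,\dots,\tau_S)$.
5. For $i>k$, set $s_i=s_i'$ and complete $\mathrm{Tr}_{A_i,c_i}$.

A sample lists a copy of $x$, then $\mu$, the strings $\mathrm{Tr}$, and the variables of the gate. The number of coins is $\lambda+Sm\kappa+k$ plus the number used by the gate. This proves part 1. Part 2 follows from (2) and Theorem 1, since $(s_1,\dots,s_k)$ is uniform and independent of $\mu$.

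For part 3, we may first suppose that the gate always returns the value of $f$. Its inputs are independent of its setup and coins. By Theorem 1 we may therefore replace its variables, in all $Q$ samples, by a simulation from its inputs and outputs. By (2), we may also replace $\mathrm{Dec}_i(\tau_i)$ by $s_i$ when computing those outputs. The matrices $T_i$ are no longer used, and $\Phi$ is used only through its values at the nonces $\mu$.

The nonces are distinct except with negligible probability, so we may take a fresh uniform $\omega$ in each sample. Then $s\in\{0,1\}^S$ is uniform and independent of $\mu$, of the $z_i$ with $i\le k$, and of the $p_i$ with $i>k$. Moreover $x$ is a sample of $g(U_k)$ independent of all these, because $\omega_1,\dots,\omega_k$ are used nowhere else.

At a total variation cost of $QSm/L$, we may now draw every $z_i$ uniformly from $[L]^m$. After this, $w_i$ is used only to form $c_i$. By the leftover hash lemma for $i>k$, and by (A2) for $i\le k$, we may make all pairs $(A_i,c_i)$ uniform. The resulting experiment depends on $g$ and $k$ only through the samples $x$, and it is the simulator. $\square$

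## 5 Boosting Bayesian networks

The implementation in [18] fits each weak model by weighted log-likelihood. For a weighted sample in $\{0,1\}^N$, define the *gain* of a distribution $h$ as the weighted average of $\log(h(x)/2^{-N})$. A weak learner in this sense is available for every weighting. The argument is the standard random ordering one; see [21] for related approximation algorithms.

**Lemma 3** *For fixed $d$, there is an efficient algorithm that, given any weighted sample, returns a network of in-degree at most $d$ whose expected gain is at least $1/(d+1)$ of the largest gain of any such network.*

*Proof:* For a fixed graph the best tables are the weighted conditional frequencies. Their gain is $\sum_v\big(1-\hat H(X_v\mid X_{\mathrm{pa}(v)})\big)$, where $\hat H$ is entropy under the weighted sample. Every term is nonnegative. Order the variables at random, and give each its best set of at most $d$ predecessors. The parents of $v$ in an optimal network all precede $v$ with probability at least $1/(d+1)$. $\square$

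We now show that there is no strong learner. Let $\mathcal B_N$ be the class of Bayesian networks on $N$ binary variables with in-degree at most two, total degree at most three, and table entries in $\{0,\frac12,1\}$.

The bound on total degree comes from copying. Suppose a network of in-degree at most two has out-degrees at most $D$. Replace each variable by a chain of $D+1$ equal copies. The first copy takes the incoming edges, and each later copy takes at most one outgoing edge. The total degree is now at most three, and the probabilities of corresponding points are unchanged. A new sample is obtained by repeating each coordinate of an old one, which requires no knowledge of the graph.

Apply Theorem 2 with $S=\lambda$ to the constant zero sampler, once with $k=0$ and once with $k=1$. This gives independent random networks $P^0$ and $P^1$ on $N_0\ge\lambda$ variables, with $K$ and $K+1$ coins. The simulator has the same input in both cases, so their samples are indistinguishable.

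**Theorem 3** *Assume (A1) and (A2), and let $\delta\in(0,1)$. There are polynomially bounded $N\ge\lambda$, $H$ and $R\ge N^{1-\delta}$, and two efficiently samplable random networks in $\mathcal B_N$, such that:*

1. *The first always has entropy $H$, and the second always has entropy $H+R$.*
2. *Any polynomial number of samples from the first is indistinguishable from the same number of samples from the second.*

*Moreover, no polynomial time algorithm, given samples from an arbitrary $P\in\mathcal B_N$, estimates its entropy to within $N^{1-\delta}$ with probability at least $2/3$.*

*Proof:* Take the product of $R$ copies of $P^0$, or of $P^1$, and reduce the degree with $D=N_0$. Then $N=RN_0(N_0+1)$, and the entropies are $RK$ and $RK+R$. If $R$ is a large enough fixed power of $N_0$, then $R\ge N^{1-\delta/2}$. A sample of the product is assembled from $R$ samples of the original network, so indistinguishability is preserved. Since $R>2N^{1-\delta}$ for large $\lambda$, an estimator as in the last statement would distinguish the two cases with advantage $1/3$. $\square$

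An unnormalized density need not reveal the entropy, so Theorem 3 alone does not rule out learning one. To do that, we put both networks into a single distribution.

**Theorem 4** *Assume (A1) and (A2), and let $\delta\in(0,1)$. There is no polynomial time algorithm that, given samples from an arbitrary $P\in\mathcal B_N$, outputs with probability at least $2/3$ a circuit for a nonnegative function $\tilde F$ whose normalization $F=\tilde F/\sum_x\tilde F(x)$ satisfies*
$$\mathrm{KL}(P\,\|\,F)\le N^{1-\delta}\qquad\text{or}\qquad \mathrm{TV}(P,F)\le\tfrac1{10}.$$

*Proof:* Let $(B_0,B_1)$ be $(P^0,P^1)$ or $(P^1,P^0)$, each with probability $1/2$, and let $k_j$ be the number of coins of $B_j$. By Theorem 2, no efficient algorithm with samples of $B_0$ and $B_1$ can guess the arrangement with probability exceeding $1/2$ by a constant.

Define $P$ as follows. Toss a bit $J$, and list $R+1$ samples of each of $B_0$ and $B_1$. The samples of $B_J$ are independent. The samples of $B_{1-J}$ are all equal to one draw.

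This is a network of in-degree two. Include a chain $J_1,\dots,J_R$ of copies of $J$, and number the samples of each block $0,\dots,R$. A coin in sample $r\ge1$ of block $j$ has two parents, $J_r$ and the corresponding coin of sample $r-1$. It is fair if $J_r=j$, and otherwise it copies its second parent. All out-degrees are at most $2N_0+1$, so degree reduction puts $P$ in $\mathcal B_N$ with $N\le20RN_0^2$. Choose $R$ to be a fixed power of $N_0$ with $R\ge N^{1-\delta/2}$.

Samples of $P$, and of $P$ conditioned on $J$, can be assembled from samples of $B_0$ and $B_1$. Every point in the support with $J=j$ has probability
$$2^{-1-k_0-k_1-Rk_j}.$$
These two values differ by a factor $2^R$, and which is larger determines the arrangement.

Suppose the algorithm exists. Run it on $P$, draw fresh points $x^j\sim P(\cdot\mid J=j)$ for $j=0,1$, and guess the arrangement by comparing $\tilde F(x^0)$ with $\tilde F(x^1)$. Let
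$$\varepsilon=P\big\{x:\ |\log(P(x)/F(x))|\ge R/2\big\}.$$
The guess is correct if neither point lies in this set, which has probability at least $1-2\varepsilon$.

Since $\mathbb E_P\,(\log(F/P))_+\le\mathbb E_P[F/P]\le1$, we have $\mathbb E_P|\log(P/F)|\le\mathrm{KL}(P\|F)+2$. So if the KL bound holds, Markov's inequality gives $\varepsilon\le2(N^{1-\delta}+2)/R=o(1)$. If the total variation bound holds, treat the sets $\{F\le2^{-R/2}P\}$ and $\{F\ge2^{R/2}P\}$ separately to get
$$\varepsilon\le\frac{1/10}{1-2^{-R/2}}+2^{-R/2}=\frac1{10}+o(1).$$
The guess is therefore correct with probability at least $\frac23\cdot\frac45-o(1)=\frac8{15}-o(1)$, a contradiction. $\square$

A mixture of polynomially many explicit networks can be evaluated efficiently, and so can an unnormalized product of them. Theorem 4 thus applies to additive and multiplicative boosting alike, whatever the weights, step sizes and stopping rule, as long as the whole procedure runs in polynomial time. The exponent in the KL bound is optimal, since the uniform distribution already has error at most $N$.

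## 6 Discussion and future work

Under (A1) and (A2), Bayesian networks of in-degree two have an efficient weak learner for every weighting of the data, but no efficient strong density estimator. This is consistent with the training loss guarantees of [18], since a mixture can fit its training set by memorizing it. The obstacle on new data is computational, as polynomially many samples suffice statistically. Theorem 3 adds that one cannot in general tell how much room for improvement remains. Held-out data measure the test loss of a model, but the entropy against which that loss should be judged cannot be estimated efficiently.

Theorem 2 explains why full observation does not help in the worst case. Any efficient sampler can be embedded in a fully observed network whose entropy counts the sampler's random bits, up to a known offset, and whose extra variables an efficient observer could have simulated.

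Our results have two limitations. First, the tables contain zeros. Theorem 4 cannot hold for bounded degree networks whose tables are bounded away from zero, because their unnormalized densities can be learned [1]. We do not know whether their entropy can be estimated efficiently. Second, we rely on obfuscation. It enters only through the hidden gate of Section 3, and it would be interesting to prove Theorem 3 from LWE alone.

Finally, the gap in Theorem 3 is additive, and the ratio of the two entropies tends to one. Whether the entropy of a bounded in-degree network can be approximated within a constant factor in polynomial time is a natural next question.
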